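\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GL}{GL\text{-}2S}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{General Lotto Games with Scouts on Both Sides:\\ An Exchange Rate between Information and Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve a General Lotto game in which both players have scouts. After a blind opening, Blue and Red receive reports at random moments before the battle. A report shows the opponent's current allocation and is the only occasion on which one's own can be changed. For all budgets $B,R$ and every schedule of independent scouting rounds, each yielding one report or none, we give the value and optimal strategies in closed form. The single-field solution of Brethouwer, van Ginkel and Lindelauf is the case of one round and one scouting side. The budgets enter our game through a price, and we prove that its value is also the limit value of a long series of battles with hard budgets. We find the limit value for many identical simultaneous fields as well.

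When reports arrive at constant rates $a$ for Blue and $b$ for Red during one unit of time, and $1-e^{-a}\ge B/R$, the single-field value $V$ satisfies $1/V=R/B+b/a$. We then let both sides buy troops and scouts for a series of battles, at common prices and with the purchases disclosed before the fighting. In the limit of cheap scouts, each side should spend exactly half of its money on scouts.
\end{abstract}

\section{Introduction}
In the Colonel Blotto game of Borel \cite{borel}, two commanders spread their forces over several fields, and each field goes to the larger force. Its relaxation, the General Lotto game, asks only that each budget be met on average. There, a player with budget $B$ who faces a budget $R\ge B$ wins with probability $B/(2R)$ \cite{sahuguet,hart}. This formula says what strength is worth. It says nothing about information, since both commanders act blind, and weighing the two against each other is an old problem of military operations research \cite{washburn}.

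Brethouwer, van Ginkel and Lindelauf \cite{bgl} turned this problem into a Lotto game. They give Blue a scout, which reveals Red's allocation with probability $u$, and they solve the resulting game on a single field. They use the solution to study the weapons mix problem, in which Blue divides a sum of money between scouts and troops.

Their motivation is a battlefield that drones have made transparent. On such a battlefield, however, both sides are watching. Blue's response to a report can itself be seen and answered, and so can that answer. A force can be deployed as bait and then withdrawn. What each player spends depends on what the other does. None of this can be described by a single move and a single reply.

In this paper both players have scouts, and they may observe and answer each other any number of times. We take up the two questions of \cite{bgl} in this setting. First, given the strength and the scouts of both sides, how should they play, and how often does Blue win? Second, if both sides choose their equipment, how much should each spend on information?

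\subsubsection*{Relevant literature}
Besides \cite{bgl}, the closest Lotto model is that of D\'iaz-Garc\'ia, Paarporn and Marden \cite{diaz}, where one player learns whether the opponent's allocation exceeds a threshold. In both papers one side observes, once. Other work treats private knowledge of the worth of the fields \cite{interplay}, or allocations that a player deliberately makes public in advance \cite{intentions,reinforcement}; see \cite{survey} for a recent survey. We know of no earlier solution of a Lotto game in which both sides scout each other's realised allocations.

Our timing is that of a revision game \cite{kamada,calcagno}, in which actions can be changed at random times before a deadline. Gensbittel, Lovo, Renault and Tomala \cite{gensbittel} characterise the value of zero-sum revision games by a differential equation and determine the equilibria of $2\times2$ games. They find that players may stand still until a critical time and only then begin to answer each other. We use a discrete form of their dynamic programming and meet the same pattern, now with a continuum of actions and with budgets.

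Replacing Lotto budgets by prices is a standard link with all-pay auctions \cite{sahuguet,kovenock}. To return to hard budgets we adapt the budget-based bidding strategies of Avni, Jecker and \v{Z}ikeli\'c \cite{avni}, who obtained the long-run value $B/(2R)$ for repeated all-pay bidding without scouts.

\subsubsection*{Main contributions and results}
Our main result, Theorem~\ref{thm:main}, solves the single-field game for all budgets and every schedule of independent scouting rounds. We then treat two games with hard budgets. A long series of battles has the same value in the limit (Theorem~\ref{thm:series}). A front of many identical simultaneous fields has its own limit value, which we also find in closed form (Theorem~\ref{thm:front}).

For constant scouting rates $a$ and $b$ we obtain an exact exchange rate between information and strength (Theorem~\ref{thm:rates}). If Blue's chance of receiving at least one report is at least $B/R$, the single-field value satisfies
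\begin{equation}\label{eq:law}
\frac1V=\frac RB+\frac ba .
\end{equation}
Finally we solve the two-sided weapons mix problem for a series of battles, with common prices and disclosed purchases, in the limit of cheap scouts (Theorem~\ref{thm:mix}). Each side spends half of its money on scouts and divides that half over the battles in proportion to their worth, however hard they are to scout.

\subsubsection*{Overview of the paper}
Section~\ref{sec:model} defines the game and Section~\ref{sec:single} solves it. Section~\ref{sec:multi} treats multiple fields. Section~\ref{sec:measure} compares information with strength, and Section~\ref{sec:interpretation} interprets the results. Section~\ref{sec:discussion} discusses the assumptions and some open problems.

\section{Model, notation and assumptions}\label{sec:model}
Blue (he) has budget $B>0$ and Red (she) has budget $R>0$. Blue maximises the payoff and Red minimises it. We write $y$ for Blue's allocation, $x$ for Red's, $\beta=B/R$, and $\U[0,L]$ for the uniform distribution on $[0,L]$. To \emph{call} is to set one's allocation equal to the opponent's, and to \emph{fold} is to set it to $0$.

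\subsection{General Lotto with Scouts}
In the game of \cite{bgl}, Red allocates first. With probability $u$ Blue sees her allocation before he chooses his own. Both budgets must hold in expectation. We quote the solution for comparison only.

\begin{theorem}[Brethouwer, van Ginkel and Lindelauf]\label{thm:bgl}
The value of the one-sided game is $\beta$ if $\beta\le u$, it is $(u+\beta)/2$ if $u\le\beta\le1$, and it is $1-\frac{(1-u)^2}{2(\beta-u)}$ if $\beta>1$.
\end{theorem}

\subsection{General Lotto with Scouts on both sides}
A battle has three phases.
\begin{itemize}
\item[i)] The players simultaneously choose opening allocations $x,y\ge0$.
\item[ii)] There follow $m$ independent scouting rounds, numbered as a countdown $m,m-1,\dots,1$. In round $j$ exactly one of three things happens: Blue gets a report, with probability $u_j$; Red gets a report, with probability $v_j$; or nobody does, with probability $n_j=1-u_j-v_j>0$. A player with a report sees the opponent's current allocation and may replace his or her own by any nonnegative number.
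\item[iii)] After round $1$, the player who is \emph{ahead} wins. This is the player with the larger allocation. In a tie it is the player with the most recent report, or Blue if there has been none.
\end{itemize}
The tie rule stands for outbidding by a negligible margin. The \emph{schedule} $(u_j,v_j)_{j\le m}$ is known to both players. Strategies may be randomised and may depend on the past, and each strategy has bounded allocations. Our optimal strategies will use only the round number and the current report. Their guarantees will hold even against an opponent who, after the opening, sees the entire past. So it does not matter whether a player notices being scouted.

It remains to impose the budgets, which apply to the final allocations. In \cite{bgl} Blue must meet his budget against every feasible strategy of Red. When both players react, such a definition becomes circular. We therefore fix a price $p>0$, charge each player $p$ times the relative overspending, and use the payoff
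\begin{equation}\label{eq:payoff}
\p(\text{Blue wins})-p\Big(\frac{\E y}{B}-1\Big)+p\Big(\frac{\E x}{R}-1\Big).
\end{equation}
We call this game $\GL$. Measuring all allocations in units of $B/p$ turns \eqref{eq:payoff} into the expectation of
\begin{equation}\label{eq:normal}
\1[\text{Blue wins}]-y+\beta x ,
\end{equation}
so the value does not depend on $p$. Two further facts justify the definition. For a suitable $p$, the optimal strategies played against each other spend exactly $B$ and $R$ in expectation (Theorem~\ref{thm:main}). And the same value arises in a game with hard budgets and no price at all (Theorem~\ref{thm:series}).

\section{Scouts on Both Sides: Single Field}\label{sec:single}
We assume $\beta\le1$ until Theorem~\ref{thm:main}, and we work with the payoff \eqref{eq:normal}. We first analyse the scouting rounds. We then find the openings in two separate cases and combine the results.

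Consider the rounds $j,\dots,1$. Let $\eps_j$ be the probability that they contain no report. Let $f_j$ and $g_j$ be the probabilities that they contain a report and the \emph{first} one is Blue's or Red's, respectively. Let $\ell_j$ be the probability that they contain a report and the \emph{last} one is Blue's. Thus $\eps_0=1$, $f_0=g_0=\ell_0=0$ and
\[
\eps_j=n_j\eps_{j-1},\qquad f_j=u_j+n_jf_{j-1},\qquad g_j=v_j+n_jg_{j-1},\qquad \ell_j=\ell_{j-1}+u_j\eps_{j-1}.
\]
We introduce the parameters
\begin{equation}\label{eq:param}
\gamma_j=\eps_j+(1-\beta)g_j,\qquad \delta_j=\beta\eps_j-(1-\beta)f_j,\qquad L_j=\frac{\eps_j}{\gamma_j},\qquad \rho_j=\frac{\delta_j}{\gamma_j}.
\end{equation}
The numbers $\gamma_j$ and $\delta_j$ will be the net costs to Blue and to Red of deploying one unit when $j$ rounds remain. Since $\eps_j+f_j+g_j=1$, we have $\gamma_j-\delta_j=1-\beta\ge 0$. Hence
\begin{equation}\label{eq:rec}
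\begin{aligned}
\gamma_j&=n_j\gamma_{j-1}+(1-\beta)v_j=(1-u_j)\gamma_{j-1}-v_j\delta_{j-1},\\
\delta_j&=n_j\delta_{j-1}-(1-\beta)u_j=(1-v_j)\delta_{j-1}-u_j\gamma_{j-1}.
\end{aligned}
\end{equation}
It follows that $1=L_0\ge L_1\ge\dots\ge L_m>0$. Moreover $\delta_0=\beta>0$, and once $\delta_j$ is negative it stays negative for all larger $j$. The two cases depend on the sign of $\delta_m$, which is the sign of $\beta-\bar u$ for
\[
\bar u=\frac{f_m}{f_m+\eps_m}.
\]

\subsection{The scouting rounds}
We use the following \emph{calling rules} for a report in round $j$.
\begin{itemize}
\item Blue calls if $x\le L_{j-1}$ and folds otherwise.
\item Red calls if $y\le1/\beta$ and folds otherwise.
\end{itemize}

\begin{lemma}\label{lem:rounds}
Let $0\le j\le m$ and suppose that $\delta_i\ge0$ for all $i<j$. If $j$ rounds remain and the allocations are $x$ and $y$, then both calling rules are optimal, and the value of the position is
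\[
W_j=\ell_j+\eps_j\1[\text{Blue is ahead}]-\phi_j(y)+\psi_j(x)
\]
for functions $\phi_j,\psi_j$ on $[0,\infty)$ with the following properties.
\begin{itemize}
\item[i)] $\phi_j(y)=\gamma_jy$ for $y\le L_j$, and $\phi_j(y)\ge\eps_j$ for $y\ge L_j$.
\item[ii)] $\psi_j$ is convex, $\psi_j(x)=\delta_jx$ for $x\le L_j$, and $\psi_j(1/\beta)=\eps_j$.
\item[iii)] If $\delta_j<0$, then $\min\psi_j=\psi_j(L_{j-1})=\delta_jL_{j-1}$.
\end{itemize}
When Blue gets a report in round $j\ge1$ and $x=L_{j-1}$, folding is optimal as well.
\end{lemma}

\begin{proof}
For $j=0$ take $\phi_0(y)=y$ and $\psi_0(x)=\beta x$. Let $j\ge1$, assume the lemma for $j-1$, and omit the index $j-1$. Since $\delta\ge0$, property ii) shows that $\psi$ is nondecreasing with $\psi(0)=0$. By i), $\phi\ge0$.

Suppose that Blue gets the report in round $j$ and chooses $y'$. If $y'\ge x$, the new position is worth $\ell+\psi(x)+\eps-\phi(y')$, and $\phi(y')\ge\min(\gamma x,\eps)$ by i). If $y'<x$, it is worth $\ell+\psi(x)-\phi(y')\le\ell+\psi(x)$. So he obtains at most
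\[
\ell+\psi(x)+\eps-\min(\gamma x,\eps).
\]
Calling attains this if $x\le L$, and folding attains it if $x\ge L$.

Suppose that Red gets the report and chooses $x'$. If $x'\ge y$, the new position is worth $\ell-\phi(y)+\psi(x')$, and $\psi(x')\ge\psi(y)$. If $x'<y$, it is worth $\ell-\phi(y)+\eps+\psi(x')$, and $\psi(x')\ge0$. So she concedes at least
\[
\ell-\phi(y)+\min(\psi(y),\eps).
\]
Since $\psi(1/\beta)=\eps$, her calling rule attains this.

We now average these two values and the value $W_{j-1}$ of the unchanged position, with weights $u_j$, $v_j$ and $n_j$. This gives the stated form of $W_j$, with
\[
\phi_j(y)=(1-u_j)\phi(y)-v_j\min(\psi(y),\eps),\qquad
\psi_j(x)=(1-v_j)\psi(x)-u_j\min(\gamma x,\eps).
\]
On $[0,L]$ we have $\psi(y)=\delta y\le\gamma y\le\eps$. By \eqref{eq:rec}, therefore, $\phi_j(y)=\gamma_jy$ and $\psi_j(x)=\delta_jx$ on all of $[0,L]$. In particular $\phi_j\ge\eps_j$ on $[L_j,L]$. For $y\ge L$ we have $\phi_j(y)\ge(1-u_j)\eps-v_j\eps=\eps_j$. This proves i).

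The function $\psi_j$ is a sum of convex functions. On $[L,\infty)$ it equals $(1-v_j)\psi-u_j\eps$. So it is nondecreasing there, and it takes the value $\eps_j$ at $1/\beta\ge L$. This proves ii). If $\delta_j<0$, then $\psi_j$ decreases on $[0,L]$, which proves iii).
\end{proof}

\subsection{Case 1: \texorpdfstring{$\bar u\le B/R\le1$}{few reports}}
Here $\delta_m\ge0$, so $0\le\rho_m\le1$. The players open with
\[
X^*\sim\U[0,L_m],\qquad Y^*\sim\U[0,L_m]\text{ with probability }\rho_m\text{, else }0,
\]
and follow the calling rules in every round.

\begin{lemma}\label{lem:case1}
If $\bar u\le\beta\le1$, these strategies are optimal and the value is $V=\ell_m+\frac12\eps_m\rho_m$. When both are used, Blue wins with probability $V$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rounds} applies with $j=m$. We omit this index and note that $\gamma L=\eps$ and $\delta L=\eps\rho$.

\medskip\noindent\textbf{Claim 1: Red's strategy holds the payoff to at most $V$.}
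Against any opening $y$, property i) gives
\[
\E W=\ell+\eps\min(y/L,1)-\phi(y)+\tfrac12\delta L\le\ell+\tfrac12\eps\rho .
\]

\noindent\textbf{Claim 2: Blue's strategy secures at least $V$.}
By convexity, $\psi(x)\ge\delta x=\eps\rho x/L$ for all $x$. Against any opening $x$, therefore,
\[
\E W\ge\ell+\eps\rho(1-x/L)-\tfrac12\rho\gamma L+\psi(x)\ge\ell+\tfrac12\eps\rho .
\]

When both strategies are used, no allocation exceeds $L_m$, so every report leads to a call. Blue then wins if he has the last report, or if there is no report and $Y^*>X^*$. This has probability $\ell+\frac12\eps\rho$.
\end{proof}

\subsection{Case 2: \texorpdfstring{$B/R<\bar u$}{many reports}}
Let $k$ be the least index with $\delta_k<0$, so that $1\le k\le m$. The players open with
\[
X^*=L_{k-1},\qquad Y^*=0 .
\]
They keep these allocations in rounds $m,\dots,k+1$, whatever their reports say. From round $k$ on they follow the calling rules, with one modification. If Blue sees exactly $x=L_{k-1}$ in round $k$, he calls with probability
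\[
t^*=\frac{(1-v_k)\rho_{k-1}}{u_k}
\]
and folds otherwise. By \eqref{eq:rec}, the inequalities $\delta_{k-1}\ge0>\delta_k$ give $u_k>0$ and $0\le t^*<1$.

\begin{lemma}\label{lem:case2}
If $\beta<\bar u$, these strategies are optimal and the value is $V=\ell_{k-1}+(1-v_k)\eps_{k-1}\rho_{k-1}$. When both are used, Blue wins with probability $V$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rounds} applies with $j=k$, and its last sentence allows Blue's modification. By iii) and \eqref{eq:rec},
\[
\ell_k+\min\psi_k=\ell_{k-1}+u_k\eps_{k-1}+\big((1-v_k)\delta_{k-1}-u_k\gamma_{k-1}\big)L_{k-1}=V.
\]

\noindent\textbf{Claim 1: Red's strategy holds the payoff to at most $V$.}
When $k$ rounds remain, $x=L_{k-1}$. If Blue is ahead, then $y\ge L_{k-1}\ge L_k$, so $\phi_k(y)\ge\eps_k$. If he is not, we use $\phi_k(y)\ge0$. Either way $W_k\le\ell_k+\psi_k(L_{k-1})=V$.

\medskip\noindent\textbf{Claim 2: Blue's strategy secures at least $V$.}
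When $k$ rounds remain, $y=0$. Hence $W_k\ge\ell_k+\psi_k(x)\ge V$ for every $x$.

\medskip
When both strategies are used, no allocation exceeds $L_{k-1}$, so every report in rounds $k-1,\dots,1$ leads to a call. Blue wins if the last of these reports is his, or if there is none and he called in round $k$. This has probability $\ell_{k-1}+\eps_{k-1}u_kt^*=V$.
\end{proof}

\subsection{Solution of \texorpdfstring{$\GL$}{GL-2S}}

\begin{theorem}\label{thm:main}
For every schedule and all $B\le R$, the value of $\GL$ is
\[
V=\begin{cases}
\ell_m+\frac12\eps_m\rho_m, & \text{if }\bar u\le B/R\le1,\\[2pt]
\ell_{k-1}+(1-v_k)\eps_{k-1}\rho_{k-1}, & \text{if }B/R<\bar u,
\end{cases}
\qquad
\rho_j=\frac{B\eps_j-(R-B)f_j}{R\eps_j+(R-B)g_j},
\]
where $k$ is the least index with $\rho_k<0$. Optimal strategies are given in Table~\ref{tab:strategies}. For $B>R$, the same statements with the players exchanged give $1-V$ and optimal strategies. In all cases there is a price $p$ at which these strategies, played against each other, satisfy
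\[
\E y=B,\qquad \E x=R,\qquad \p(\text{Blue wins})=V.
\]
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c||c|c|c}
 & Red's opening & Blue's opening & Calling rules used in rounds\\ \hline\hline
$\bar u\le B/R\le1$ & $\U[0,L_m]$ & $\U[0,L_m]$ w.p. $\rho_m$, else $0$ & $m,\dots,1$\\ \hline
$B/R<\bar u$ & $L_{k-1}$ & $0$ & $k,\dots,1$ (with $t^*$ in round $k$)
\end{tabular}
\caption{Optimal strategies for $B\le R$, in units of $B/p$.}
\label{tab:strategies}
\end{table}

\begin{proof}
For $B\le R$, the value and the strategies are given by Lemmas~\ref{lem:case1} and~\ref{lem:case2}. The only asymmetry in the rules is that Blue wins a tie when there has been no report. None of the proofs used this, so the players can be exchanged.

Under optimal play both the payoff \eqref{eq:payoff} and Blue's winning probability equal $V$. Hence $\E y/B=\E x/R$. This common ratio is positive, because with probability $\eps_m>0$ the stronger player's opening is final. It is also proportional to $1/p$, so it equals $1$ for exactly one $p$.
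\end{proof}

\begin{remark}[Comparison with known results]
Without reports, Theorem~\ref{thm:main} gives the value $\beta/2$ of \cite{sahuguet,hart}. Next take $m=1$, $u_1=u<1$ and $v_1=0$. Then $\bar u=\ell_1=u$ and $\rho_1=(\beta-u)/(1-u)$, so the two cases give $(u+\beta)/2$ and $\beta$. For $\beta>1$ we exchange the players. This gives $f_1=\ell_1=0$, $g_1=u$ and $1-V=(1-u)^2/(2(\beta-u))$. We have recovered all three parts of Theorem~\ref{thm:bgl}.
\end{remark}

\section{Scouts on Both Sides: Multiple Fields}\label{sec:multi}
An average budget can stand for a stock that is used up over many battles. It can also stand for an army that is spread over many fields at once. We now solve both games in the limit of many fields. Their budgets are hard, and their payoff is just the worth of the fields that Blue wins.

\subsection{The multistage game: a series of battles}
Blue and Red start with stocks $B$ and $R$ and fight $N$ battles, one after another. Battle $i$ has its own schedule and a worth $w_i>0$, with $\sum_iw_i=1$. Reports in different battles are independent. No allocation may ever exceed the player's current stock. After each battle the final allocations $x_i,y_i$ are disclosed and subtracted from the stocks.

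\begin{theorem}\label{thm:series}
Let $V_i$ be the value of $\GL$ with budgets $B,R$ and the schedule of battle $i$. Put $w=\max_iw_i$ and $K=\max(B/R,R/B)$, and suppose that $w\le\frac12$. Then each player can guarantee the expected payoff $\sum_iw_iV_i$ up to an error of at most $7K\sqrt{w\log(1/w)}$.
\end{theorem}

\begin{proof}
We give Blue's strategy for arbitrary $B$ and $R$. Red's is symmetric.

At price $p$, put $H=\max(B,R)/p$. Blue's strategy from Theorem~\ref{thm:main} never allocates more than $H$, and it treats all of Red's allocations above $H$ alike. If Red caps each of her allocations at $2H$, this therefore changes neither Blue's play nor the winner. Applying Blue's guarantee to the capped strategy gives, against every strategy of Red,
\begin{equation}\label{eq:capped}
\E\Big(\1[\text{Blue wins}]-\frac{py}{B}+\frac{p\min(x,2H)}{R}\Big)\ge V .
\end{equation}

Let $\eta=\frac1{4K}\sqrt{\log(1/w)/w}$ and $h_1=w$. In battle $i$ Blue plays his optimal strategy at the price $p_i=1/(\eta w_ih_i)$. With $H_i=\max(B,R)/p_i$ and $\bar x_i=\min(x_i,2H_i)$, he then sets
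\[
Z_i=p_i\Big((1-w)\frac{\bar x_i}{R}-\frac{y_i}{B}\Big),\qquad h_{i+1}=h_i+\frac{Z_i}{p_i}=h_i(1+\eta w_iZ_i).
\]

\noindent\textbf{Claim 1: this strategy respects Blue's stock.}
We have $|Z_i|\le2K$, so $|\eta w_iZ_i|\le\frac12\sqrt{w\log(1/w)}\le\frac12$. Thus all $h_i$ are positive. Before battle $i$, the fraction of Blue's stock that remains is
\[
1-\sum_{j<i}\frac{y_j}{B}=h_i+(1-w)\Big(1-\sum_{j<i}\frac{\bar x_j}{R}\Big)\ge h_i ,
\]
because Red cannot spend more than $R$. His allocations in battle $i$ are at most $H_i\le K\eta w_ih_iB\le h_iB$. The same identity shows that $h_{N+1}\le1$.

\medskip\noindent\textbf{Claim 2: this strategy secures the stated payoff.}
Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, and $\sum_iw_i^2\le w$, we have
\[
\log\frac1w\ge\log\frac{h_{N+1}}{h_1}\ge\eta\sum_iw_iZ_i-4K^2\eta^2w .
\]
Hence $\sum_iw_iZ_i\le5K\sqrt{w\log(1/w)}$ in every play. By \eqref{eq:capped}, applied conditionally on the earlier battles,
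\[
\p(\text{Blue wins battle }i)\ge V_i-\E Z_i-2Kw .
\]
Multiply by $w_i$, sum over $i$, and use $w\le\sqrt{w\log(1/w)}$.
\end{proof}

The error does not depend on the schedules. For one-sided, one-round schedules, $\sum_iw_iV_i$ is the upper bound that \cite{bgl} obtains for a different multistage game, in which the budgets are divided over the fields in advance.

\subsection{The simultaneous game: a front}
Now there are $N$ fields of worth $1/N$, all with the same schedule, and their rounds run simultaneously. Reports are independent across fields. In each round a player may change allocations only on the fields where he or she has a report. At the opening and after every round, Blue's allocations must sum to at most $NB$ and Red's to at most $NR$. Here a force ties up budget for as long as it is deployed, even if it is withdrawn before the battle.

Let $\beta\le1$; the other case again follows by exchanging the players. Define
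\[
\alpha_j=\prod_{i\le j}(1-u_i),\qquad \Lambda_j=\frac{\eps_j}{\alpha_j}.
\]
Thus $\alpha_j$ is the probability that Blue has no report in rounds $j,\dots,1$, and $\Lambda_j$ is the conditional probability that Red then has none either. Both are nonincreasing in $j$. Let $J$ be the largest $j\in\{0,\dots,m\}$ with $1-\alpha_j\le\beta$. Put $\chi=\frac12$ if $J=m$, and $\chi=1$ otherwise.

\begin{theorem}\label{thm:front}
Fix a schedule and $B\le R$. As $N\to\infty$, each player can guarantee, up to $o(1)$, the expected payoff
\[
V^{\mathrm{front}}=\ell_J+\chi\Lambda_J(\beta-1+\alpha_J).
\]
\end{theorem}

\begin{proof}
\textbf{Claim 1: Blue can secure $V^{\mathrm{front}}-o(1)$.}
Let $q=(\beta-1+\alpha_J)/\alpha_J\in[0,1]$. If $J=m$, Blue opens each field independently with $\U[0,2R]$ with probability $q$, and with $0$ otherwise. If $J<m$, he stays at $0$ until round $J+1$, and in that round he calls on each report with probability $q/u_{J+1}$. This number is less than $1$ by the maximality of $J$. In rounds $J,\dots,1$ he calls on every report.

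Red's average allocation is always at most $R$. So when $J$ rounds remain, Blue is ahead on an expected fraction at least $\chi q$ of the fields. His expected payoff is therefore at least $\ell_J+\eps_J\chi q=V^{\mathrm{front}}$. When $j\le J$ rounds remain, his expected average allocation is at most $\mu_j$, where
\[
\mu_J=qR,\qquad \mu_{j-1}=(1-u_j)\mu_j+u_jR .
\]
These numbers satisfy $\mu_J\le\dots\le\mu_0=\alpha_JqR+(1-\alpha_J)R=B$.

To meet the hard budget, fix $\eta\in(0,\frac12)$. Blue replaces each intended allocation by $0$ independently with probability $\eta$, and also whenever it exceeds $R/\eta$. At any time Red exceeds $R/\eta$ on at most $\eta N$ fields, so these changes lower his payoff bound by at most $2\eta$. Given the past, his next total is a sum of $N$ independent terms in $[0,R/\eta]$. By Chebyshev's inequality, with probability $1-o(1)$ each of his $m+1$ totals is within $N^{2/3}$ of its conditional mean. All totals are then at most $(1-\eta)NB+(m+1)N^{2/3}$, which is at most $NB$ for large $N$. If a move would break the budget, he stops moving (or opens with $0$). Since $\eta$ is arbitrary, the claim follows.

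\medskip\noindent\textbf{Claim 2: Red can hold the payoff to $V^{\mathrm{front}}+o(1)$.}
Put $\lambda=\chi\Lambda_J/R$ and $T_j=\Lambda_j/\lambda$, so that $R/\chi=T_J\le\dots\le T_0$. If $J=m$, Red pairs up the fields and opens each pair with $(X,2R-X)$, where $X\sim\U[0,2R]$. An unpaired field gets $R$ and affects the payoff by $o(1)$. If $J<m$, she keeps $R$ on every field until $J$ rounds remain.

In round $j\le J$ she redistributes her troops among the fields where she has a report. She preserves their total and puts at most $T_{j-1}$ on each field. Subject to this, she arranges $x\ge y$ on as many as possible of the reported fields with $y\le T_{j-1}$, cheapest first. Any such field that she cannot cover is a \emph{miss}. By induction the redistribution is possible, and when $j\le J$ rounds remain, her allocations are at most $T_j$ and sum to $NR$.

We first show that misses are rare. Consider a round with $v_j>0$. Let $A$ be Red's total on her reported fields, and let $Y$ be Blue's total on those of them with $y\le T_{j-1}$. Given the past, both are sums of independent terms in $[0,T_0]$, with $\E A=v_jNR\ge\E Y$. So $A=v_jNR+o(N)$ and $Y\le A+o(N)$ in probability. If $Y\le A$ there is no miss, and otherwise there are at most $1+N(Y-A)/Y$. The expected number of misses is thus $o(N)$, uniformly over Blue's strategies.

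Since Blue's final allocations $y_i$ sum to at most $NB$, his payoff is at most
\[
\lambda B+\frac1N\sum_{i=1}^N\big(\1[\text{Blue wins field }i]-\lambda y_i\big).
\]
Consider a field with allocations $x,y$ when $j\le J$ rounds remain, and condition on Blue getting no further report there. The remaining rounds $i$ with $y\le T_{i-1}$ form a set $\{1,\dots,r\}$ with $0\le r\le j$. Unless the field is missed, Blue wins it only if he is ahead now and Red gets no report there in these $r$ rounds. (If he is not ahead, then $y\le x\le T_j$, and Red covers $y$ at each of her reports.) Red gets no such report with probability $\Lambda_r$. If $r<j$, then $y>T_r$, so $\Lambda_r<\lambda y$. Apart from misses, the conditional expectation of this field's term is therefore at most
\begin{equation}\label{eq:field}
\big(\Lambda_j\1[y\ge x]-\lambda y\big)\ \text{ if }y\le T_j,\qquad 0\ \text{ if }y>T_j .
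\end{equation}
Both bounds are at most $\Lambda_j-\lambda x$, because $x\le T_j$.

We group the fields by Blue's last report. Those where it comes in round $j\le J$ contribute on average at most $u_j\alpha_{j-1}(\Lambda_{j-1}-\lambda R)$, since Red's allocations at the start of that round have average $R$ and are independent of its reports. Those with no Blue report in rounds $J,\dots,1$ contribute at most $0$. For $J<m$ this holds because $x=R=T_J$. For $J=m$ it holds because $x\sim\U[0,T_m]$ is independent of Blue's opening, so that \eqref{eq:field} has mean $0$. The expected payoff is thus at most
\[
\lambda B+\sum_{j\le J}u_j\alpha_{j-1}(\Lambda_{j-1}-\lambda R)+o(1)
=\ell_J+\lambda R(\beta-1+\alpha_J)+o(1)=V^{\mathrm{front}}+o(1).\qedhere
\]
\end{proof}

\section{Measuring information versus strength}\label{sec:measure}
We now describe each side's scouts by one number. Let $u_j=a/m$ and $v_j=b/m$ with $a,b>0$, and let $m\to\infty$. The reports then form independent Poisson processes of rates $a$ and $b$ during one unit of time. We write $V(B,R,a,b)$ for the limit of the value of $\GL$.

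\subsection{The exchange rate}

\begin{theorem}\label{thm:rates}
Let $B\le R$ and put
\[
\theta=\frac a{a+b},\qquad \eps=e^{-(a+b)},\qquad \eps^*=\frac{\theta(1-\beta)}{\beta+\theta(1-\beta)} .
\]
Then
\[
V(B,R,a,b)=\begin{cases}
\displaystyle\theta(1-\eps)+\frac\eps2\cdot\frac{\beta\eps-(1-\beta)\theta(1-\eps)}{\eps+(1-\beta)(1-\theta)(1-\eps)}, & \text{if }\eps\ge\eps^*,\\[12pt]
\displaystyle\Big(\frac RB+\frac ba\Big)^{-1}, & \text{if }\eps\le\eps^*.
\end{cases}
\]
The second case applies whenever $1-e^{-a}\ge B/R$. In both cases, $V$ differs from $(R/B+b/a)^{-1}$ by at most $e^{-(a+b)}$.
\end{theorem}

\begin{proof}
Here $\eps_j=(1-\frac{a+b}m)^j$, $f_j=\ell_j=\theta(1-\eps_j)$ and $g_j=(1-\theta)(1-\eps_j)$. Hence $\delta_j$ is a fixed positive multiple of $\eps_j-\eps^*$. If $\eps>\eps^*$, Case 1 holds for large $m$ and gives the first formula. If $\eps<\eps^*$, Case 2 holds for large $m$, with $\eps_{k-1}\to\eps^*$ and $\rho_{k-1}\to0$. The value then tends to
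\[
\theta(1-\eps^*)=\Big(\frac1\beta+\frac1\theta-1\Big)^{-1}=\Big(\frac RB+\frac ba\Big)^{-1}.
\]
If $\eps=\eps^*$, both cases give this same limit.

The condition $\eps\le\eps^*$ says that $(1-\beta)\theta(e^{a+b}-1)\ge\beta$. By convexity $\theta(e^{a+b}-1)\ge e^a-1$, so the condition follows from $1-e^{-a}\ge\beta$. Finally, in the first case $V-\theta(1-\eps^*)=\frac12\eps\rho-\theta(\eps-\eps^*)$ for some $\rho\in[0,1]$, and this lies in $[-\eps,\eps]$.
\end{proof}

Where \eqref{eq:law} holds, differentiation gives a two-sided analogue of the influence ratio of \cite{bgl}:
\[
\frac{a\,\partial V/\partial a}{B\,\partial V/\partial B}=\frac{b/R}{a/B}.
\]
A small percentage increase in scouts is therefore worth more to Blue than the same percentage increase in troops exactly when he has fewer scouts per unit of strength than Red.

\begin{remark}[The front]\label{rem:front}
If $1-e^{-a}>\beta$, then in Theorem~\ref{thm:front} we have $\alpha_J\to1-\beta$ and $\eps_J\to(1-\beta)^{1/\theta}$ as $m\to\infty$. So the counterpart of \eqref{eq:law} on a front is
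\[
V^{\mathrm{front}}=\frac a{a+b}\bigg(1-\Big(1-\frac BR\Big)^{(a+b)/a}\bigg).
\]
\end{remark}

\subsection{Optimising information versus strength}
Blue and Red have sums of money $D_B\le D_R$ with which to prepare for a series of battles of worths $w_i$. Troops cost $1$ per unit. Scouting in battle $i$ costs either player $c_i>0$ per unit of rate; these prices play the role of the visibility parameters proposed in \cite{bgl}. The players simultaneously choose positive quantities with
\[
B+\sum_ic_ia_i=D_B,\qquad R+\sum_ic_ib_i=D_R .
\]
The purchases are then disclosed. In view of Theorem~\ref{thm:series}, we take as payoff
\[
\Pi=\sum_iw_iV(B,R,a_i,b_i).
\]
Write $r=R/B$ and $s_i=b_i/a_i$, and define
\[
\Pi_\infty=\sum_iw_iF(r,s_i),\qquad
F(r,s)=\begin{cases}\dfrac1{r+s}, & r\ge1,\\[8pt] 1-\dfrac1{1/r+1/s}, & r\le1.\end{cases}
\]
Theorem~\ref{thm:rates}, with the players exchanged if $r<1$, gives
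\begin{equation}\label{eq:cheap}
|\Pi-\Pi_\infty|\le\sum_iw_ie^{-(a_i+b_i)} .
\end{equation}
Thus $\Pi_\infty$ is the limit of $\Pi$ when the money spent on each item is fixed and all $c_i\to0$. Call a purchase \emph{balanced} if half of the money goes to troops and a fraction $w_i/2$ goes to scouts for battle $i$.

\begin{theorem}\label{thm:mix}
The game with payoff $\Pi_\infty$ has value $D_B/(2D_R)$, and the balanced purchase is each player's only optimal pure strategy. In the game with payoff $\Pi$, the balanced purchase guarantees each player this same value up to an error of at most $\sum_iw_i\exp(-w_iD_B/(2c_i))$.
\end{theorem}

\begin{proof}
Let $\Delta=D_R/D_B\ge1$. For fixed $r$, the function $F$ is strictly convex in $s$ and strictly concave in $1/s$. For $r\le1$ we have $F(r,s)-\frac1{r+s}=\frac{(1-r)(s-1)}{r+s}$. Hence
\begin{equation}\label{eq:F}
F(r,s)\ge\frac1{r+s}\qquad\text{whenever }\max(r,s)\ge1 .
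\end{equation}

\noindent\textbf{Claim 1: if Blue's purchase is balanced, then $\Pi_\infty\ge1/(2\Delta)$.}
Put $s=\sum_iw_is_i$. Red's budget equation becomes $r+s=2\Delta\ge2$. Jensen's inequality and \eqref{eq:F} give $\Pi_\infty\ge F(r,s)\ge1/(2\Delta)$.

\medskip\noindent\textbf{Claim 2: if Red's purchase is balanced, then $\Pi_\infty\le1/(2\Delta)$.}
Now define $s$ by $1/s=\sum_iw_i/s_i$. Blue's budget equation becomes $1/r+1/s=2/\Delta$, and Jensen's inequality gives $\Pi_\infty\le F(r,s)$. If $r\ge1$, we use $r+s\ge4/(1/r+1/s)=2\Delta$. If $r<1$, then $F(r,s)=1-\Delta/2\le1/(2\Delta)$.

\medskip\noindent\textbf{Claim 3: no other purchase is optimal.}
Suppose that Red's purchase is optimal. Equality must hold in Claim 1, so the $s_i$ there are all equal. Thus she divides her scouting money in proportion to the worths. Let $\tau$ be the fraction that she spends on troops, and suppose that $\tau\ne\frac12$. Let Blue spend a fraction $t$ on troops and divide the rest in proportion to the worths. Then all $s_i$ have a common value $s$, and
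\[
r+s=\Delta\Big(\frac\tau t+\frac{1-\tau}{1-t}\Big).
\]
At $t=\frac12$ this equals $2\Delta$ and has a nonzero derivative, and $\max(r,s)>1$. By \eqref{eq:F}, some nearby $t$ gives Blue more than $1/(2\Delta)$, a contradiction. So Red's purchase is balanced.

If $\Delta=1$, the same holds for Blue by symmetry. If $\Delta>1$, equality in Claim 2 requires that $s_i=r=\Delta$ for all $i$, so that Blue's purchase is balanced.

\medskip
The statement about $\Pi$ follows from \eqref{eq:cheap}, since $a_i+b_i\ge w_iD_B/(2c_i)$ whenever either purchase is balanced.
\end{proof}

For fixed troops, the division of the scouts under $\Pi_\infty$ is Friedman's advertising game, whose proportional solution is classical \cite{friedman}. There the ratio form of the payoff is an assumption. Here it follows from optimal play.

\section{Interpretation}\label{sec:interpretation}

\subsection{Efficient strategies with scouts}
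On a single field the rules allow any response to a report, including a large deployment that is later withdrawn. Yet calling and folding are enough for optimal play. The stronger side calls up to a fixed level. The weaker side is more selective, and its threshold rises as the battle approaches, because a late call is less likely to be answered.

When $B/R<\bar u$, the openings are not random. The stronger side displays a fixed force and the weaker side stays away until $k$ rounds remain. Earlier reports have no effect on the value, however frequent they are. This extends the observation of \cite{bgl} that detection beyond $u=B/R$ is wasted, and it shows that the reports which count are the last ones.

\subsection{Weapons mix problem}
Transparency is not neutral. With equal scouting rates, \eqref{eq:law} gives $V=B/(B+R)$, which exceeds the blind value $B/(2R)$. A side that is outnumbered two to one wins a quarter of its battles when nobody scouts, and a third when both sides scout equally and often. To restore the blind value, the stronger side needs as many scouts per unit of strength as the weaker side.

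This is what happens in Theorem~\ref{thm:mix}. Its value $D_B/(2D_R)$ is the one that would result if scouts did not exist and all the money went to troops. Nevertheless each side must put half of its money into scouts, and this share does not fall as scouts become cheaper.

\section{Discussion}\label{sec:discussion}
We have solved the single-field game for every schedule of independent reports and determined the limit values of two games with hard budgets. For constant rates this led to the exchange rate \eqref{eq:law} and to a solution of the weapons mix problem with cheap scouts.

\subsection{Discussion of the model and results}
Our reports are exact, the time of the battle is known, and withdrawal is free. A player can move only on receiving a report. Some restriction of this kind is needed, since players who could always move at the last instant would make all earlier scouting useless. The rates $a$ and $b$ should therefore be read as rates of completed cycles of observation and redeployment.

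The meaning of the budget also matters. A series of battles and a front have the same limit value when nobody scouts, but Remark~\ref{rem:front} shows that they differ in general. The law \eqref{eq:law} and the equal split of the money are results about the series. The equal split also relies on common prices, and we prove that it is exactly optimal only in the limit of cheap scouts.

\subsection{Future work}
One extension would let a player sometimes move without a report. The players would then need beliefs about the current position, and Lemma~\ref{lem:rounds} would no longer apply. Delayed or noisy reports raise the same difficulty. For the weapons mix problem we have left open the cases of expensive scouts, unequal prices and secret purchases, as well as its version on a front.

\end{document}
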